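\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\LHJ}{\mathcal{L}_{\mathrm{HJ}}}
\newcommand{\LMMD}{\mathcal{L}_{\mathrm{MMD}}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Stability of Neural Hamilton--Jacobi\\ Characteristic Flows for Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

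\begin{abstract}
We prove sharp error bounds for the neural characteristic flow of Park, Liu, Zhou and Osher. This method learns optimal transport (OT) maps by minimizing an implicit Hamilton--Jacobi (HJ) loss $\LHJ$ and a squared energy distance $\LMMD$. Its stability was known for Gaussian data, the quadratic cost and quadratic potentials. We treat any compactly supported source with bounded density, any compactly supported target, smooth uniformly convex costs, and any network with bounded gradient and Hessian. The error of the learned map is at most $C(\LHJ^{1/4}+\LMMD^{1/\max\{4,d+1\}})$, and both exponents are optimal. We assume neither convexity of the network nor regularity of the OT map. For the quadratic cost we also let the Hessian bound $K$ grow, and show that the critical decay of $\LHJ$ is $K^{-\max\{d,3\}}$, up to logarithms. Finally, we remove the monotonicity hypothesis from the consistency theorem, and raise the Gaussian exponent of $\LMMD$ from $1/4$ to its optimal value $1/2$.
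\end{abstract}

\section{Introduction}
Optimal transport (OT) selects, among all maps that carry one distribution to another, a map of least cost. Neural solvers approximate this map from samples. Since the true map is rarely known, one would like the training loss to certify the result. For min-max solvers, certificates are expressed through duality gaps, whose evaluation requires further optimization \citep{makkuva,fan}. The \emph{neural characteristic flow} (NCF) of \citet{ncf} instead minimizes a sum of two nonnegative terms that can be estimated directly. The first, $\LHJ$, is the mean squared residual in an implicit formula for the Hamilton--Jacobi (HJ) equation \citep{parkosher}. The second, $\LMMD$, is a squared maximum mean discrepancy (MMD) between the transported source and the target.

Two guarantees are known for NCF, both for the quadratic cost. Zero loss gives the OT map if the learned backward map is assumed bijective with positive definite Jacobian \citep[Theorem 5.1]{ncf}. The error is $O(\LHJ^{1/3}+\LMMD^{1/4})$ if both distributions are Gaussian and the network is a quadratic polynomial in space \citep[Theorem 5.4]{ncf}. That paper expects stability to hold for sufficiently regular distributions, and leaves general architectures open.

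\paragraph{Contributions.}
We prove stability for general networks, costs and targets, with optimal exponents (Theorem~\ref{thm:stab}). The target may be singular or discrete. If the Hessian of the network has a given modulus of continuity, the HJ term disappears from the forward error once it is below a threshold. We then determine how fast the curvature of the network may grow without destroying convergence (Theorem~\ref{thm:curv}), which is the relevant question when the OT map is discontinuous. We also strengthen both earlier theorems in their own settings (Theorems~\ref{thm:cons} and~\ref{thm:gauss}). The starting point is that the HJ residual, evaluated at suitable contact points, equals the distance from the learned potential to a $c$-transform. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{ncf} & This paper\\
\midrule
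Consistency: cost & quadratic & strictly convex, superlinear\\
Consistency: network & monotone bijective map & growth condition\\
Gaussian data, quadratic potentials & $\LHJ^{1/3}+\LMMD^{1/4}$ & $\LHJ^{1/3}+\LMMD^{1/2}$ (sharp)\\[2pt]
General networks, forward map & -- & $\LHJ^{1/4}+\LMMD^{1/m}$ (sharp)\\[2pt]
General networks, backward map & -- & $\LHJ^{1/5}+\LMMD^{1/m}$ (sharp)\\[2pt]
Growing Hessian bound $K$ & -- & critical power $K^{\max\{d,3\}}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for the NCF loss in $\R^d$, with $m=\max\{4,d+1\}$.}\label{tab}
\end{table}

\section{Preliminary}
\subsection{Monge's Problem}
We write $B_b$ for the closed ball of radius $b$ about the origin and $W_2$ for the quadratic Wasserstein distance. The cost is $c(x,y)=\ell(y-x)$, where $\ell:\R^d\to\R$ is strictly convex and superlinear. The \emph{quadratic cost} is $\ell=\frac12|\cdot|^2$. The Legendre transform $h$ of $\ell$ is $C^1$, and $p\in\partial\ell(q)$ if and only if $q=\nabla h(p)$. We use three standard facts.
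\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $\mu,\nu$ have compact support and $\mu$ has a density, the optimal plan is unique and is induced by a map $T^*$ \citep[Theorem 1.17]{santambrogio}.
\item If continuous functions $f,g$ satisfy $f(y)-g(x)\le c(x,y)$ everywhere, any plan concentrated on the equality set is optimal. For the quadratic cost and compact supports, a plan is optimal exactly when it is concentrated on the subdifferential of a lower semicontinuous convex function \citep[Theorem 5.10]{villani}.
\item In the setting of (F1), if compactly supported $\nu_n$ converge weakly to $\nu$, the OT maps from $\mu$ to $\nu_n$ converge to $T^*$ in $\mu$-probability \citep[Corollary 5.23]{villani}.
\end{enumerate}

\subsection{Dynamical Formulation and Training Loss}
We take the time horizon to be $1$. For Lipschitz $g$, the viscosity solution of $\partial_tu+h(\nabla u)=0$ with datum $g$ is given by the Hopf--Lax formula
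\[
Q_tg(y)=\min_x\Big\{g(x)+t\,\ell\Big(\frac{y-x}t\Big)\Big\}.
\]
A \emph{candidate} is a continuous function $u:\R^d\times[0,1]\to\R$ with continuous spatial gradient $\nabla u$. We attach to it
\[
g=u(\cdot,0),\qquad v=\nabla h(\nabla u),\qquad T_t=\Id+t\,v(\cdot,0),\qquad S_t=\Id-t\,v(\cdot,t).
\]
The learned forward and backward maps are $T=T[u]=T_1$ and $S=S_1$. Since $p\cdot\nabla h(p)-h(p)=\ell(\nabla h(p))$, the residual of \citet{ncf} can be written as
\begin{equation}\label{eq:R}
R(y,t)=u(y,t)-t\,\ell(v(y,t))-g(S_t(y)).
\end{equation}
Given a collocation distribution $\varrho$, their two population losses are
\[
\LHJ=\int_0^1r(t)\rd t,\quad\text{where } r(t)=\int R(y,t)^2\rd\varrho(y),\qquad\text{and}\qquad \LMMD=\MMD(T_\sharp\mu,\nu)^2 .
\]
The kernel of the MMD is $-|x-y|$. In terms of characteristic functions,
\begin{equation}\label{eq:fourier}
\MMD(\alpha,\beta)^2=c_d\int_{\R^d}\frac{|\hat\alpha(\xi)-\hat\beta(\xi)|^2}{|\xi|^{d+1}}\rd\xi
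\end{equation}
for measures with finite first moments \citep[Proposition 1]{szekely}. For other measures we take \eqref{eq:fourier} as the definition.

\section{Related Works}
The closest results are the two theorems of \citet{ncf} recalled above. The subsequent solver of \citet{implicitot} uses a convex potential and a different objective, and its analysis concerns stochastic gradient descent. For the quadratic cost, $tR$ is a Fenchel--Young defect. \citet{dlt} use this defect to certify a learned conjugate of a given convex function, whereas here neither potential is known to be convex. For the differential residual of HJ equations, \citet{lintadmor} prove $L^1$ estimates under semiconcavity, and \citet{eto} discuss why a zero residual alone does not select the viscosity solution.

Quantitative stability theory compares two maps that are both optimal. A Lipschitz OT map is $1/2$-H\"older stable, by an argument of Ambrosio \citep{gigli}. Two-sided curvature bounds on the potential give linear estimates \citep{hutter,manole}, and \citet{gallouet} treat general costs through strong $c$-concavity. We borrow the duality gap argument of these works. The new task is to extract a substitute for their convexity hypotheses from $\LHJ$. Without regularity, H\"older stability was proved by \citet{dm}, and the sharp exponent in $W_2$ is now known to be $1/3$ for uniform measures on convex bodies and for log-concave sources \citep{openai,wang}. These results do not apply directly to $T[u]$, which need not be optimal for any target.

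Several tools also come from elsewhere. Changing variables on a contact set is the device of the Alexandrov--Bakelman--Pucci method \citep{cabre,savin}. Our counterexamples use the regularization of \citet{lasrylions}. To pass from MMD to $W_2$ we smooth the test function in the Zolotarev--Wasserstein inequality of \citet{bb}. An earlier comparison with $W_1$ is in \citet{hertrich}.

\section{The HJ Residual as a Duality Defect}
Formula \eqref{eq:R} follows a characteristic backward from a point $y$. We start instead from the foot $x$ and choose $y$ variationally. For $t\in(0,1]$ let
\begin{equation}\label{eq:G}
G_t(x)=\sup_y\Big\{u(y,t)-t\,\ell\Big(\frac{y-x}t\Big)\Big\},\qquad e_t=G_t-g .
\end{equation}
For $V\ge1$ and $K\ge2$, let $\cU(V,K)$ be the set of candidates such that $|v|\le V$ and $\nabla u(\cdot,t)$ is $K$-Lipschitz for every $t$. Every feedforward or residual network with Softplus or $\tanh$ activation lies in such a class, with $V$ and $K$ controlled by its weights.

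\begin{proposition}[Contact identity]\label{prop:contact}
Let $u$ be a candidate and $t\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item If $y$ is a maximizer in \eqref{eq:G}, then $S_t(y)=x$ and $e_t(x)=R(y,t)$. If $x$ is a minimizer in $Q_tg(y)$, then $T_t(x)=y$.
\item Suppose that $u\in\cU(V,K)$ and that $\ell\in C^2$ with $\nabla^2\ell\succeq\lambda I\succ0$. Then \eqref{eq:G} has a Borel maximizer $Y_t(x)$, and for every $b>0$,
\begin{equation}\label{eq:contact}
\int_{B_b}e_t(x)^2\rd x\le\Big(1+\frac{tK}\lambda\Big)^d\int_{B_{b+V}}R(y,t)^2\rd y .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:contact}.
\end{proof}

\section{Theoretical Analyses}
\subsection{Consistency Analysis}
At zero loss, the contact identity shows that $g$ is a $c$-transform. Bijectivity and optimality both follow from this.

\begin{theorem}[Consistency without monotonicity]\label{thm:cons}
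Let $\ell$ be strictly convex and superlinear, let $\mu,\nu$ be probability measures with finite transport cost, and let $\varrho$ have full support. Let $u$ be a candidate such that
\begin{equation}\label{eq:attain}
y\mapsto u(y,1)-\ell(y-x)\ \text{ attains its supremum for every }x\in\R^d .
\end{equation}
If $\LHJ=\LMMD=0$, then $T$ and $S$ are mutually inverse homeomorphisms of $\R^d$. They are OT maps from $\mu$ to $\nu$ and from $\nu$ to $\mu$, respectively.
\end{theorem}
The proof is in Appendix~\ref{app:cons}.

\begin{remark}[On condition \eqref{eq:attain}]
The condition holds whenever $u(\cdot,1)$ is Lipschitz. It also follows from the hypotheses of \citet[Theorem 5.1]{ncf}: they make $\frac12|y|^2-u(y,1)$ convex with surjective gradient, so the function in \eqref{eq:attain} is concave and has a critical point. Theorem~\ref{thm:cons} therefore contains that result. Section~\ref{sec:spurious} shows that \eqref{eq:attain} cannot be dropped.
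\end{remark}

\subsection{Stability Analysis}
For quantitative bounds, the collocation points must cover the region reached by the characteristics.

\begin{assumption}\label{ass}
The cost satisfies $\ell\in C^2$ and $\lambda I\preceq\nabla^2\ell\preceq\Lambda I$ with $\lambda>0$. The measures $\mu,\nu$ are supported in $B_D$, and $\mu$ has a density bounded by $M$. On $B_{D+5V}$, the measure $\varrho$ is at least $1/M$ times Lebesgue measure.
\end{assumption}

Any nondegenerate Gaussian $\varrho$ qualifies for a suitable $M$. We write $W=W_2(T_\sharp\mu,\nu)$ and $m=\max\{4,d+1\}$.

\begin{theorem}[Sharp stability of the loss]\label{thm:stab}
Under Assumption~\ref{ass}, there is $C=C(d,\ell,D,M,V,K)$ such that every $u\in\cU(V,K)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item We have $W\le C\LMMD^{1/m}$ and $W\le\|T-T^*\|_{L^2(\mu)}\le C(\LHJ^{1/4}+W)$. In particular,
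\begin{equation}\label{eq:main}
\|T-T^*\|_{L^2(\mu)}\le C\Big(\LHJ^{1/4}+\LMMD^{1/m}\Big).
\end{equation}
Moreover, $\|u-Q_tg\|_{L^2(B_D\times[0,1])}\le C\LHJ^{1/2}$.
\item If $\nabla u$ is also $K$-Lipschitz in $t$, then
\begin{equation}\label{eq:back}
\|S\circ T^*-\Id\|_{L^2(\mu)}\le C\Big(\LHJ^{1/5}+\LMMD^{1/m}\Big).
\end{equation}
\item Suppose that $\nabla^2g$ has a modulus of continuity $\omega$. There is $\eps_0>0$, depending only on $\omega$ and the parameters of $C$, such that if $\LHJ\le\eps_0$, then $T$ is exactly the OT map from $\mu$ to $T_\sharp\mu$, and
\[
\|T-T^*\|_{L^2(\mu)}\le CW .
\]
\end{enumerate}
In every dimension, none of the exponents in \eqref{eq:main} and \eqref{eq:back} can be increased.
\end{theorem}

The left side of \eqref{eq:back} is the $L^2(\nu)$ error of $S$ whenever the backward OT map exists. Softplus and $\tanh$ networks with bounded weights satisfy the extra hypotheses of (ii) and (iii). For them, (iii) says that $\LHJ$ need not tend to zero for the forward map to converge. The estimates are proved in Appendix~\ref{app:stab}, and their sharpness in Section~\ref{sec:sharp}.

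\subsection{Networks of Growing Curvature}
If $T^*$ is not Lipschitz, any sequence of networks that approximates it has $K\to\infty$. Such networks can hide a shock in a set that $\LHJ$ barely sees. The next theorem measures this effect. Put
\[
\Theta_d(K)=K^{\max\{d,3\}}\quad(d\ne3),\qquad \Theta_3(K)=K^3\log^3K .
\]

\begin{theorem}[Critical growth of curvature]\label{thm:curv}
Let the cost be quadratic.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass}, for each $u\in\cU(V,K)$ there is a convex function $\varphi$ with $|\nabla\varphi-\Id|\le V$ a.e.\ and
\[
\|T-\nabla\varphi\|_{L^1(\mu)}\le C\big(\Theta_d(K)\,\LHJ\big)^{1/5},
\]
where $C=C(d,D,M,V)$ does not depend on $K$. Consequently, if $u_n\in\cU(V,K_n)$ and $\Theta_d(K_n)\LHJ(u_n)+\LMMD(u_n)\to0$, then $T[u_n]\to T^*$ in $L^2(\mu)$.
\item In every dimension there are fixed $\mu,\nu,\varrho,V$ satisfying Assumption~\ref{ass}, and $u_n\in\cU(V,K_n)$, such that
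\[
K_n^\alpha\LHJ(u_n)+\LMMD(u_n)\to0\quad\text{for every }\alpha<\max\{d,3\},
\]
while $\liminf_n\|T[u_n]-T^*\|_{L^2(\mu)}>0$.
\end{enumerate}
\end{theorem}
Part (ii) shows that a small loss alone does not imply a small error, even for uniformly Lipschitz candidates. Some control of $K$ is therefore necessary in Theorem~\ref{thm:stab}. The proof is in Appendix~\ref{app:curv}.

\subsection{The Gaussian Setting}
We return to the setting of \citet[Theorem 5.4]{ncf}. The cost is quadratic, $\varrho$ is uniform on $\Omega=[-1,1]^d$, $\mu=N(b_\mu,\Sigma_\mu)$ and $\nu=N(b_\nu,\Sigma_\nu)$. Then $T^*(x)=A(x-b_\mu)+b_\nu$, where $A\succeq0$ and $A\Sigma_\mu A=\Sigma_\nu$. Let $u^*$ be the corresponding solution of the HJ equation, normalized by $u^*(0,0)=u(0,0)$.

\begin{theorem}[Optimal Gaussian exponents]\label{thm:gauss}
Let $u(\cdot,t)$ be a quadratic polynomial whose Hessian, linear and constant coefficients are bounded by $K$ and $K$-Lipschitz in $t$. Suppose that the means and covariances are bounded by $K$, that $A\succeq\lambda_AI\succ0$, and that $\Sigma_\mu\succeq\sigma^2I\succ0$. Then
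\begin{equation}\label{eq:gauss}
\|u-u^*\|_{L^\infty(\Omega\times[0,1])}+\|T-T^*\|_{L^\infty(\Omega)}+\|S-(T^*)^{-1}\|_{L^\infty(\Omega)}\le C\Big(\LHJ^{1/3}+\LMMD^{1/2}\Big),
\end{equation}
and both exponents are optimal. If $\LHJ\le\eps_0$, then $\|T-T^*\|_{L^\infty(\Omega)}\le C\LMMD^{1/2}$. The constants $C,\eps_0>0$ depend only on $d,K,\lambda_A,\sigma$.
\end{theorem}
The proof is in Appendix~\ref{app:gauss}.

\begin{remark}[On the dependence on $\sigma$]
The earlier statement does not list $\sigma$, but its proof multiplies by $\Sigma_\mu^{-1/2}$, and the dependence is unavoidable. For $\mu=\nu=N(0,\sigma^2I)$ and $u=|y|^2/(2+2t)$ we have $\LHJ=0$ and $\LMMD=O(\sigma)$, whereas $T=2\,\Id$ and $T^*=\Id$.
\end{remark}

\section{Examples}
In this section the cost is quadratic, so $R=u-\frac t2|\nabla u|^2-g(y-t\nabla u)$. We write $\mathbf e_1$ for the first coordinate vector.

\subsection{Sharpness of the Exponents}\label{sec:sharp}
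In the first three paragraphs, $\mu$ is uniform on $[0,1]^d$, $D=\sqrt d$, $V=1$, $K=4$, and $\varrho$ is uniform on $B_{D+5}$. Throughout, $\delta=1/n\to0$.

\paragraph{The forward HJ exponent.}
Let $\nu=\mu$. Let $\psi$ be the $1$-periodic function equal to $2s$, $2-4s$ and $2s-2$ on the successive thirds of $[0,1]$. It has mean zero, so it has a periodic primitive $\Psi$. Take $u(y,t)=\delta^2\Psi(y_1/\delta)$. The map $s\mapsto s+\psi(s)$ sends each third affinely onto $[0,1]$. Hence $T_\sharp\mu=\mu$ and $\LMMD=0$. Every term of $R$ is $O(\delta^2)$, so $\LHJ\le C\delta^4$. The error is $\|T-\Id\|_{L^2(\mu)}=\delta\|\psi\|_{L^2(0,1)}$.

\paragraph{The backward HJ exponent.}
Let $\nu=\mu$ and $u=(t-1+\delta)_+\,\delta\cos(y_1/\delta)$. Then $T=\Id$, and $\nabla u$ is $1$-Lipschitz in $y$ and in $t$. The residual is $O(\delta^2)$ and vanishes for $t\le1-\delta$, so $\LHJ\le C\delta^5$. On the other hand, $S(y)-y=\delta\sin(y_1/\delta)\mathbf e_1$ has norm of order $\delta$.

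\paragraph{The MMD exponent.}
Take $u=0$. Then $\LHJ=0$ and both errors equal $W_2(\mu,\nu)$. If $\nu$ consists of $(1-\delta)\mu$ and an atom of mass $\delta$ at $-\mathbf e_1$, then $\LMMD=C\delta^2$ and $W_2\ge\delta^{1/2}$. So the exponent is at most $1/4$.

Next, cut the cube into $N=\delta^{-d}$ equal cells, and let $\nu$ be the empirical measure of independent uniform points $X_i$, one in each cell. With independent copies $X_i'$, expanding the square gives
\[
\mathbb E\,\MMD(\mu,\nu)^2=N^{-2}\sum_i\mathbb E|X_i-X_i'|\le\sqrt d\,\delta^{d+1}.
\]
Some realization thus has $\LMMD\le\sqrt d\,\delta^{d+1}$. For small $c=c(d)$, the balls of radius $c\delta$ about its atoms carry at most half of $\mu$, so $W_2\ge c\delta/2$. So the exponent is at most $1/(d+1)$.

\paragraph{The Gaussian exponents.}
Let $\mu=\nu=N(0,I)$, so that $u^*$ is constant. For $u=\delta y_1-t\delta^2/2$ we have $\LHJ=0$, and $\LMMD\le C\delta^2$ by \eqref{eq:fourier}. For $u=(t-1+\delta)_+y_1$ we have $\LMMD=0$ and $\LHJ\le C\delta^3$. In both cases the left side of \eqref{eq:gauss} is at least $\delta$.

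\subsection{A Spurious Minimizer}\label{sec:spurious}
Let $\mu=\nu=N(0,I)$, $g(x)=-|x|^2$ and $b(t)=(1/t-4)_+^2$. For $t>0$ define
\[
u(y,t)=\min_{|x|\le b(t)}\Big\{g(x)+\frac{|y-x|^2}{2t}\Big\}.
\]
This equals $|y|^2/(2t)$ for $t\ge\frac14$, and
\[
u(y,t)=-\frac{|y|^2}{1-2t}+\frac{\big(|y|-(1-2t)b(t)\big)_+^2}{2t(1-2t)}\qquad\text{for }t<\tfrac12 .
\]
Hence $u$ extends to a $C^1$ function on $\R^d\times[0,1]$ with $u(\cdot,0)=g$, and $u(\cdot,1)$ is smooth. The minimizer $x$ satisfies $\nabla u=(y-x)/t$, so $R\equiv0$. The map $T=-\Id$ preserves $\mu$. Both losses vanish, yet $T$ is not optimal.

\section{Conclusion}
The NCF loss controls the transport error for general networks and targets, at rates that cannot be improved. This control survives growth of the network's curvature up to an explicit critical power, and fails beyond it.

Our bounds concern population losses, and their constants may grow exponentially with $d$. Theorems~\ref{thm:stab} and~\ref{thm:curv} require bounded velocities, which excludes general networks with quadratic skip connections. We have not determined the exact logarithmic factors in Theorem~\ref{thm:curv}, and we do not claim that its rate $1/5$ is optimal.

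\begin{thebibliography}{99}\small
\bibitem[Bo{\l}botowski \& Bouchitt\'e(2025)]{bb} K.~Bo{\l}botowski and G.~Bouchitt\'e. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\R^d)$. arXiv:2511.00232, 2025.
\bibitem[Cabr\'e(1997)]{cabre} X.~Cabr\'e. Nondivergent elliptic equations on manifolds with nonnegative curvature. \emph{Comm. Pure Appl. Math.}, 50, 1997.
\bibitem[Delalande \& M\'erigot(2023)]{dm} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.}, 172, 2023.
\bibitem[Esteve-Yag\"ue et~al.(2026)]{eto} C.~Esteve-Yag\"ue, R.~Tsai, and S.~Osher. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716, 2026.
\bibitem[Fan et~al.(2023)]{fan} J.~Fan, S.~Liu, S.~Ma, H.~Zhou, and Y.~Chen. Neural Monge map estimation and its applications. \emph{Trans. Mach. Learn. Res.}, 2023.
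\bibitem[Gallou\"et et~al.(2022)]{gallouet} A.~Gallou\"et, Q.~M\'erigot, and B.~Thibert. Strong c-concavity and stability in optimal transport. arXiv:2207.11042, 2022.
\bibitem[Gigli(2011)]{gigli} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54, 2011.
\bibitem[Hertrich et~al.(2024)]{hertrich} J.~Hertrich, C.~Wald, F.~Altekr\"uger, and P.~Hagemann. Generative sliced MMD flows with Riesz kernels. \emph{ICLR}, 2024.
\bibitem[H\"utter \& Rigollet(2021)]{hutter} J.-C.~H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Lasry \& Lions(1986)]{lasrylions} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
\bibitem[Lin \& Tadmor(2001)]{lintadmor} C.-T.~Lin and E.~Tadmor. $L^1$-stability and error estimates for approximate Hamilton--Jacobi solutions. \emph{Numer. Math.}, 87, 2001.
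\bibitem[Makkuva et~al.(2020)]{makkuva} A.~Makkuva, A.~Taghvaei, S.~Oh, and J.~Lee. Optimal transport mapping via input convex neural networks. \emph{ICML}, 2020.
\bibitem[Manole et~al.(2024)]{manole} T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 52, 2024.
\bibitem[Minabutdinov \& Cheridito(2025)]{dlt} A.~Minabutdinov and P.~Cheridito. Deep Legendre transform. arXiv:2512.19649, 2025.
\bibitem[OpenAI(2026)]{openai} OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.
\bibitem[Park \& Osher(2025)]{parkosher} Y.~Park and S.~Osher. Neural implicit solution formula for efficiently solving Hamilton--Jacobi equations. arXiv:2501.19351, 2025.
\bibitem[Park et~al.(2025)]{ncf} Y.~Park, S.~Liu, M.~Zhou, and S.~Osher. Neural Hamilton--Jacobi characteristic flows for optimal transport. arXiv:2510.01153, 2025; also \emph{ICLR}, 2026. Theorem numbers refer to the arXiv version.
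\bibitem[Park et~al.(2026)]{implicitot} Y.~Park, E.~Gelphman, S.~Osher, and S.~Wu Fung. Implicit neural optimal transport via fixed-point optimization. arXiv:2605.10792, 2026.
\bibitem[Santambrogio(2015)]{santambrogio} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.
\bibitem[Savin(2007)]{savin} O.~Savin. Small perturbation solutions for elliptic equations. \emph{Comm. Partial Differential Equations}, 32, 2007.
\bibitem[Sz\'ekely \& Rizzo(2013)]{szekely} G.~Sz\'ekely and M.~Rizzo. Energy statistics: A class of statistics based on distances. \emph{J. Statist. Plann. Inference}, 143, 2013.
\bibitem[Villani(2009)]{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Wang \& Wang(2026)]{wang} S.~Wang and X.~Wang. One-third H\"older stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026.
\end{thebibliography}

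\appendix
\section{Proof}
Constants $c,C>0$ may change from line to line and depend only on the parameters allowed in the statement being proved. A function $f$ is \emph{$N$-semiconvex} if $f+\frac N2|\cdot|^2$ is convex, and \emph{$N$-semiconcave} if $-f$ is $N$-semiconvex.

\subsection{Proof of Proposition~\ref{prop:contact}}\label{app:contact}
\begin{lemma}\label{lem:cv}
Let $F:\R^d\to\R^d$ be $L$-Lipschitz, and let $Y$ be a Borel map with $F\circ Y=\Id$ and $|Y-\Id|\le V$. Then $\int_{B_b}f\circ Y\rd x\le L^d\int_{B_{b+V}}f\rd y$ for every Borel $f\ge0$.
\end{lemma}
\begin{proof}
For a Borel set $E$ we have $B_b\cap Y^{-1}(E)\subset F(E\cap B_{b+V})$. The last set has measure at most $L^d|E\cap B_{b+V}|$. This proves the claim for indicators, and hence for all $f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contact}]
(a) Suppose that $f$ is differentiable and $f-\ell$ has a maximum at $q$. The directional derivatives of $\ell$ at $q$ then dominate those of $f$. Thus $\nabla f(q)\in\partial\ell(q)$, that is, $q=\nabla h(\nabla f(q))$.

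Taking $f(q)=u(x+tq,t)/t$ shows that a maximizer $y$ satisfies $(y-x)/t=v(y,t)$. Hence $S_t(y)=x$, and
\[
G_t(x)=u(y,t)-t\,\ell(v(y,t))=g(x)+R(y,t).
\]
Taking $f(q)=-g(y-tq)/t$ shows that a minimizer $x$ satisfies $(y-x)/t=v(x,0)$.

(b) Since $\nabla u=\nabla\ell(v)$ is bounded and $\ell$ is superlinear, maximizers exist. They lie within distance $V$ of $x$ by (a), and the set of pairs $(x,\text{maximizer})$ is closed. The lexicographically smallest maximizer $Y_t(x)$ is therefore Borel. As $\nabla h$ is $1/\lambda$-Lipschitz, $S_t$ is $(1+tK/\lambda)$-Lipschitz. Apply Lemma~\ref{lem:cv} with $F=S_t$ and $f=R(\cdot,t)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}
The residual is continuous and $\varrho$ has full support, so $R\equiv0$ on $\R^d\times[0,1]$. By \eqref{eq:attain} and Proposition~\ref{prop:contact}(a), $S$ is surjective and $G_1=g$. In particular,
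\begin{equation}\label{eq:feasible}
u(y,1)-g(x)\le\ell(y-x)\qquad\text{for all }x,y .
\end{equation}
The identity $R(y,1)=0$ says that equality holds at $(S(y),y)$. Thus $S(y)$ is a minimizer in $Q_1g(y)$, and $T(S(y))=y$ by Proposition~\ref{prop:contact}(a). So $S$ is bijective with inverse $T$, and both maps are continuous.

By \eqref{eq:fourier}, $T_\sharp\mu=\nu$. The plan $(\Id,T)_\sharp\mu=(S,\Id)_\sharp\nu$ is concentrated on the equality set of \eqref{eq:feasible}, so it is optimal by (F2). \qed

\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
We begin with an auxiliary comparison. Inequality \eqref{eq:zol} below is that of \citet[Theorem 3.1]{bb}. We derive it directly because we need a controlled test function even when the means differ.

\begin{lemma}\label{lem:mmd}
If $\alpha,\beta$ are probability measures on $B_b$, then $W_2(\alpha,\beta)\le C(d,b)\,\MMD(\alpha,\beta)^{2/m}$.
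\end{lemma}
\begin{proof}
Let $\pi$ be a quadratic optimal plan, concentrated on $\partial\varphi$ with $\varphi$ convex. The Moreau envelope $\varphi_1(z)=\min_x\{\varphi(x)+\frac12|z-x|^2\}$ satisfies $0\preceq\nabla^2\varphi_1\preceq I$, and $\nabla\varphi_1(x+y)=y$ whenever $y\in\partial\varphi(x)$. So $f(z)=\frac12\varphi_1(2z)-\frac12|z|^2$ has a $1$-Lipschitz gradient, and $\nabla f(\frac{x+y}2)=\frac{y-x}2$ for $\pi$-a.e.\ $(x,y)$. Expanding about the midpoint gives $f(y)-f(x)\ge\frac14|y-x|^2$. Therefore
\begin{equation}\label{eq:zol}
\tfrac14W_2(\alpha,\beta)^2\le\int f\rd(\beta-\alpha).
\end{equation}
Since $|\nabla f|\le b$ at some point of $B_b$, we may subtract a constant and cut off outside $B_b$ to arrange $\|f\|_{W^{2,\infty}}+\|f\|_{H^2}\le C$.

Let $f_s=f*\chi_s$, where $\chi_s$ is a smooth even mollifier of radius $s\le1$. Then $\|f-f_s\|_\infty\le Cs^2$. Also $|\xi|^{d+1}|\hat\chi(s\xi)|^2\le Cs^{4-m}(1+|\xi|^4)$, so $\int|\xi|^{d+1}|\hat f_s|^2\le Cs^{4-m}$. By Parseval, Cauchy--Schwarz and \eqref{eq:fourier},
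\[
W_2(\alpha,\beta)^2\le C\big(s^2+s^{2-m/2}\,\MMD(\alpha,\beta)\big).
\]
Choose $s=\MMD^{2/m}$ if $0<\MMD\le1$. The other cases are trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Lemma~\ref{lem:mmd} with $b=D+V$ gives $W\le C\LMMD^{1/m}$. The coupling $(T,T^*)_\sharp\mu$ gives $W\le\|T-T^*\|_{L^2(\mu)}$. By \eqref{eq:contact} and Assumption~\ref{ass},
\begin{equation}\label{eq:e}
\|e_t\|_{L^2(B_{D+4V})}^2\le C\,r(t)\qquad(0<t\le1).
\end{equation}
Set
\[
a=\frac{\lambda}{2(K+\lambda)},\qquad\gamma=\frac{a\lambda}8,\qquad\kappa=K+\Lambda .
\]
In Steps 1--6, $t\in[1-a,1]$. We write $w(x)=(Y_t(x)-x)/t$ and $v_0(x)=T(x)-x$. Both have norm at most $V$.

\medskip\noindent\textbf{Step 1.} We show that $G_t$ is strongly $c$-convex for the cost at time $1$, even though $t$ may be less than $1$. Precisely, for all $x,z\in\R^d$ and $w=w(x)$,
\begin{equation}\label{eq:strong}
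G_t(x+z)-G_t(x)+\ell(w-z)-\ell(w)\ge2\gamma|z|^2 .
\end{equation}
Let $y=Y_t(x)$ and $p=\nabla u(y,t)=\nabla\ell(w)$. The function $E(z)=\ell(w-z)-\ell(w)+p\cdot z$ is convex, vanishes at $0$, and is at least $\frac\lambda2|z|^2$. Using $y+az$ as a competitor in $G_t(x+z)$, we get
\begin{align*}
G_t(x+z)-G_t(x)&\ge u(y+az,t)-u(y,t)-t\Big[\ell\Big(w-\frac{1-a}tz\Big)-\ell(w)\Big]\\
&\ge p\cdot z-\frac{Ka^2}2|z|^2-t\,E\Big(\frac{1-a}tz\Big).
\end{align*}
Since $(1-a)/t\le1$, convexity gives $tE(\frac{1-a}tz)\le(1-a)E(z)$. The left side of \eqref{eq:strong} is thus at least
\[
aE(z)-\frac{Ka^2}2|z|^2\ge\frac a2(\lambda-Ka)|z|^2\ge2\gamma|z|^2 .
\]

\medskip\noindent\textbf{Step 2.} We estimate the loss incurred by replacing $G_t$ with $g$ in \eqref{eq:strong}. Define
\[
\zeta(x)=\max_{|z|\le3V}\big\{e_t(x+z)-e_t(x)-\gamma|z|^2\big\}\ge0 .
\]
We claim that
\begin{equation}\label{eq:zeta}
\int\zeta\rd\mu\le C\,r(t)^{1/2}.
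\end{equation}
By \eqref{eq:strong}, $G_t(x'+z')\ge G_t(x')+\nabla\ell(w(x'))\cdot z'-\frac\Lambda2|z'|^2$ for all $x',z'$. Subtract the upper Taylor bound for $g$ and average over $|z'|\le s$. This gives
\[
e_t(x')\le\frac1{|B_s|}\int_{x'+B_s}|e_t|+\frac\kappa2s^2 .
\]
Let $x\in B_D$ and $0<|z|\le3V$. Take $x'=x+z$ and $s=\eta|z|$, where $\eta=\sqrt{\gamma/\kappa}\le\frac14$. Then $x'+B_s\subset x+B_{(1+\eta)|z|}\subset B_{D+4V}$. Let $\mathcal M$ be the Hardy--Littlewood maximal function of $e_t\mathbf 1_{B_{D+4V}}$. We obtain
\[
e_t(x+z)-\gamma|z|^2\le(1+1/\eta)^d\mathcal M(x).
\]
Also $|e_t(x)|\le\mathcal M(x)$, by continuity of $e_t$. Hence $\zeta\le C\mathcal M$ on $B_D$. Now \eqref{eq:zeta} follows from the density bound on $\mu$, the $L^2$ maximal inequality and \eqref{eq:e}.

\medskip\noindent\textbf{Step 3.} We bound the duality gap $\Delta(x,y)=g(x)+\ell(y-x)-Q_1g(y)$ on both sides. For $x\in B_D$ and $y\in\R^d$, we claim
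\begin{equation}\label{eq:gap}
c\,|y-T(x)|^2\le\Delta(x,y)\le C\big(|y-T(x)|^2+\zeta(x)\big).
\end{equation}
Put $q=y-x$. Then $\Delta(x,y)=\max_zF(z)$, where
\[
F(z)=g(x)-g(x+z)+\ell(q)-\ell(q-z).
\]
We have $F(0)=0$ and $\nabla F(0)=\nabla\ell(q)-\nabla\ell(v_0(x))$, and $\nabla F$ is $\kappa$-Lipschitz. Taking $z=\nabla F(0)/\kappa$ gives $\Delta\ge\frac{\lambda^2}{2\kappa}|q-v_0(x)|^2$, which is the lower bound.

For the upper bound, let $z$ maximize $F$. Proposition~\ref{prop:contact}(a) gives $y=T(x+z)$, so $|q-z|\le V$.

\emph{Case 1: $|q|>2V$.} On the segment $[0,z]$ we have $|\nabla F|\le\Lambda(|q|+V)$, and $|z|\le|q|+V$. Thus
\begin{equation}\label{eq:far}
\Delta(x,y)\le\Lambda(|q|+V)^2\le9\Lambda|q-q'|^2\qquad\text{for every }q'\in B_V .
\end{equation}

\emph{Case 2: $|q|\le2V$.} Now $|z|\le3V$. For any $q'$,
\begin{equation}\label{eq:swap}
\big|[\ell(q)-\ell(q-z)]-[\ell(q')-\ell(q'-z)]\big|\le\Lambda|q-q'||z| .
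\end{equation}
Take $q'=w(x)$, write $g=G_t-e_t$, and use \eqref{eq:strong}:
\[
F(z)\le e_t(x+z)-e_t(x)-2\gamma|z|^2+\Lambda|q-w(x)||z|\le\zeta(x)+\frac{\Lambda^2}{4\gamma}|q-w(x)|^2 .
\]

In both cases $\Delta(x,y)\le\zeta(x)+C|q-w(x)|^2$. Comparing this with the lower bound at $q=w(x)$ gives
\begin{equation}\label{eq:wv}
|w(x)-v_0(x)|^2\le C\zeta(x).
\end{equation}
The upper bound in \eqref{eq:gap} follows by the triangle inequality.

\medskip\noindent\textbf{Step 4.} We prove the forward estimate. Glue $(\Id,T)_\sharp\mu$ to a $W_2$-optimal plan between $T_\sharp\mu$ and $\nu$. This produces a coupling $\pi$ of $\mu$ and $\nu$ with $\int|y-T(x)|^2\rd\pi=W^2$. The gap $\Delta$ differs from the cost by a function of $x$ and a function of $y$. So the optimal plan $\pi^*$ also minimizes $\int\Delta$ among couplings. By \eqref{eq:gap} and \eqref{eq:zeta},
\[
c\,\|T-T^*\|_{L^2(\mu)}^2\le\int\Delta\rd\pi^*\le\int\Delta\rd\pi\le C\big(W^2+r(t)^{1/2}\big).
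\]
Choosing $t\in[1-a,1]$ with $r(t)\le\LHJ/a$ proves the bounds on $T$ in (i).

\medskip\noindent\textbf{Step 5.} We prove (ii). Here $S_t(y)$ is Lipschitz in $(y,t)$, and $x=S_t(x+tw(x))$. Hence
\[
|S(T^*(x))-x|\le C\big(|T^*(x)-T(x)|+|v_0(x)-w(x)|+1-t\big).
\]
For $\tau\in(0,a]$, choose $t\in[1-\tau,1]$ with $r(t)\le\LHJ/\tau$. By \eqref{eq:wv} and \eqref{eq:zeta},
\[
\|S\circ T^*-\Id\|_{L^2(\mu)}\le C\big(\|T-T^*\|_{L^2(\mu)}+(\LHJ/\tau)^{1/4}+\tau\big).
\]
If $0<\LHJ\le a^5$, take $\tau=\LHJ^{1/5}$ and use \eqref{eq:main}. If $\LHJ=0$, let $\tau\to0$. If $\LHJ>a^5$, the claim is trivial because the error is at most $2D+V$.

\medskip\noindent\textbf{Step 6.} We prove (iii). Choose $t$ as in Step 4 and put $\delta=\max_{B_{D+4V}}|e_t|$. Both $g$ and $G_t$ are Lipschitz with constant $\max_{B_V}|\nabla\ell|$. So \eqref{eq:e} shows that $\delta\to0$ as $\LHJ\to0$, uniformly over $\cU(V,K)$. On $B_D$ we have $\zeta\le2\delta$, and hence $|w-v_0|^2\le C\delta$.

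Fix $x\in B_D$, write $v_0=v_0(x)$, and let
\[
f(z)=g(x+z)-g(x)+\ell(v_0-z)-\ell(v_0).
\]
Then $f(0)=0$ and $\nabla f(0)=0$. By \eqref{eq:strong} and \eqref{eq:swap},
\[
f(z)\ge2\gamma|z|^2-2\delta-\Lambda|w(x)-v_0||z|\ge\gamma|z|^2-C_1\delta\qquad(|z|\le3V).
\]
Using $\omega$ and the uniform continuity of $\nabla^2\ell$ on $B_{2V}$, choose $b\in(0,V]$, independent of $u$ and $x$, such that
\begin{equation}\label{eq:taylor}
\big|f(z)-\tfrac12z^\top\nabla^2f(0)z\big|\le\tfrac\gamma8|z|^2\qquad(|z|\le b).
\end{equation}
Choose $\eps_0$ so that $C_1\delta\le\gamma b^2/4$. Then $f(z)\ge\frac34\gamma|z|^2$ for $b\le|z|\le3V$. By \eqref{eq:taylor} on the sphere $|z|=b$, we get $\frac12\nabla^2f(0)\succeq\frac58\gamma I$. By \eqref{eq:taylor} inside that sphere, $f(z)\ge\frac\gamma2|z|^2$ on all of $B_{3V}$.

In Case 2 of Step 3 we now have
\[
F(z)\le-f(z)+\Lambda|q-v_0||z|\le\frac{\Lambda^2}{2\gamma}|q-v_0|^2 .
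\]
Together with \eqref{eq:far}, this gives \eqref{eq:gap} without the term $\zeta$. In particular $\Delta(x,T(x))=0$ on $B_D$, so $T$ is optimal by (F2). Repeating Step 4 gives $\|T-T^*\|_{L^2(\mu)}\le CW$.

\medskip\noindent\textbf{Step 7.} We compare $u$ with $Q_tg$, for any $t\in(0,1]$. Let $X_t(y)$ be a Borel minimizer in $Q_tg(y)$. Use $S_t(y)$ as a competitor in $Q_tg(y)$, and $y$ as a competitor in $G_t(X_t(y))$. This gives
\[
R(y,t)\le u(y,t)-Q_tg(y)\le e_t(X_t(y)).
\]
Since $T_t\circ X_t=\Id$, Lemma~\ref{lem:cv} and \eqref{eq:e} give $\|e_t\circ X_t\|_{L^2(B_D)}^2\le Cr(t)$. Also $\|R(\cdot,t)\|^2_{L^2(B_D)}\le Mr(t)$. Integrating in $t$ completes the proof of (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curv}}\label{app:curv}
We need one lemma for each part.

\begin{lemma}\label{lem:interp}
Let $f_1,f_2$ be $V$-Lipschitz and $N$-semiconvex on $\R^d$, with $N\ge1$. Then $f=f_1-f_2$ satisfies
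\[
\|\nabla f\|_{L^1(B_D)}\le C(d,D,V)\big(N\|f\|_{L^1(B_{D+1})}\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The distribution $\nabla^2f_i+NI$ is a positive semidefinite matrix of measures. Testing its trace against a cutoff shows that its mass on $B_{D+1}$ is at most $C(V+N)$. Hence $|\nabla^2f|(B_{D+1})\le CN$. For a mollifier $\chi_s$ of radius $s\le1$,
\[
\|\nabla f\|_{L^1(B_D)}\le\|\nabla f-\nabla f*\chi_s\|_{L^1(B_D)}+\|f*\nabla\chi_s\|_{L^1(B_D)}\le C\big(sN+\|f\|_{L^1(B_{D+1})}/s\big).
\]
Take $s^2=\|f\|_{L^1(B_{D+1})}/N$ if this is at most $1$. Otherwise use $|\nabla f|\le2V$.
\end{proof}

\begin{lemma}[Residual of a regularized shock]\label{lem:ll}
Let $g$ be $V$-Lipschitz with $N$-Lipschitz gradient, where $N\ge1$, and let $0<s\le1/(2N)$. Define
\[
u(y,t)=\max_z\Big\{Q_{t+s}g(z)-\frac{|z-y|^2}{2s}\Big\}.
\]
Then $u\in\cU(V,1/s)$, $u(\cdot,0)=g$ and $|R|\le CV^2$. Moreover, $R(y,t)=0$ whenever the minimizer in $Q_{t+s}g(z)$ is unique at $z=y+s\nabla u(y,t)$.
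\end{lemma}
\begin{proof}
Infimal and supremal convolutions do not increase Lipschitz constants, and $Q_{t+s}g$ inherits $N$-semiconcavity from $g$. As a maximum of paraboloids, $u(\cdot,t)$ is $1/s$-semiconvex. It is also $1/s$-semiconcave, because
\[
u(y,t)-\frac{|y|^2}{2s}=\max_z\Big\{Q_{t+s}g(z)-\frac{|z|^2}{4s}-\frac{|z-2y|^2}{4s}\Big\}
\]
and the expression in braces is jointly concave in $(y,z)$. So $\nabla u(\cdot,t)$ exists and is $1/s$-Lipschitz. Since $u$ is jointly continuous, so is $\nabla u$.

Let $p=\nabla u(y,t)$. The maximizer is $z=y+sp$. If the minimizer $x$ in $Q_{t+s}g(z)$ is unique, then $Q_{t+s}g$ is differentiable at $z$ with gradient $(z-x)/(t+s)$. This gradient equals $p$ by maximality of $z$. Thus $x=y-tp$, and
\[
u(y,t)=g(x)+\tfrac{t+s}2|p|^2-\tfrac s2|p|^2=g(y-tp)+\tfrac t2|p|^2 .
\]
At $t=0$ the minimizer is always unique, since $sN<1$. Hence $u(\cdot,0)=g$, and the last display then says $R(y,t)=0$. Finally, $|u-g|\le(t+2s)V^2/2$ and $|p|\le V$ give the bound on $R$.
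\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
\textbf{Step 1.} We prove the estimate in (i) by connecting $g$ to a $c$-transform through dyadic times. Let $\eps=\Theta_d(K)\LHJ$ and $\tau=\eps^{1/5}$. If $\tau>\frac12$, take $\varphi=\frac12|\cdot|^2$. Assume now that $\tau\le\frac12$.

Each $G_t$ is $V$-Lipschitz and $1/t$-semiconvex. By \eqref{eq:contact},
\begin{equation}\label{eq:e1}
\|G_t-g\|_{L^1(B_{D+1})}^2\le C(1+tK)^d\,r(t).
\end{equation}
If $\LHJ=0$, then $R$ vanishes on $B_{D+5V}\times[0,1]$ by continuity. So $G_1=g$ on $B_{D+1}$, and $\varphi=\frac12|\cdot|^2+G_1$ works.

Otherwise choose $t_0\in[1-\tau,1]$ with $r(t_0)\le\LHJ/\tau$. Let $J=\lceil\log_2K\rceil$. For $1\le j\le J$, let $L_j$ be the integral of $r$ over $[2^{-j},2^{1-j}]$, and choose $t_j$ in this interval with $r(t_j)\le2^jL_j$. Put
\[
f_j=G_{t_j}\quad(0\le j\le J),\qquad f_{J+1}=g,\qquad\delta_j=\|f_j-g\|_{L^1(B_{D+1})} .
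\]
Since $1+t_jK\le4\cdot2^{-j}K$, estimate \eqref{eq:e1} gives
\[
\delta_0^2\le CK^d\LHJ/\tau,\qquad\delta_j^2\le C\,2^{(1-d)j}K^dL_j\quad(1\le j\le J).
\]
Both $f_j$ and $f_{j+1}$ are $2^{j+1}$-semiconvex. Applying Lemma~\ref{lem:interp} to each consecutive pair, we find
\[
\|\nabla g-\nabla f_0\|_{L^1(B_D)}\le C\sum_{j=0}^J(2^j\delta_j)^{1/2}\le C(\eps/\tau)^{1/4}+C\sum_{j=1}^J\big(2^{(3-d)j}K^dL_j\big)^{1/4}.
\]
The last sum is at most $C\eps^{1/4}$. For $d\ne3$ this follows from $L_j\le\LHJ$ and a geometric series. For $d=3$, H\"older's inequality and $\sum_jL_j\le\LHJ$ bound it by $J^{3/4}(K^3\LHJ)^{1/4}$.

The function $\varphi=\frac12|\cdot|^2+t_0f_0$ is convex, $|\nabla\varphi-\Id|\le V$, and
\[
\|T-\nabla\varphi\|_{L^1(\mu)}\le\tau V+C(\eps/\tau)^{1/4}\le C\eps^{1/5}.
\]

\medskip\noindent\textbf{Step 2.} We deduce convergence. Let $\varphi_n$ correspond to $u_n$. The maps $T[u_n]$ and $\nabla\varphi_n$ are uniformly bounded on $B_D$, so Step 1 gives $\|T[u_n]-\nabla\varphi_n\|_{L^2(\mu)}\to0$. With Lemma~\ref{lem:mmd}, this shows that $(\nabla\varphi_n)_\sharp\mu\to\nu$ in $W_2$. The maps $\nabla\varphi_n$ are optimal by (F2). They converge to $T^*$ in probability by (F3), and hence in $L^2(\mu)$. This proves (i).

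\medskip\noindent\textbf{Step 3.} We prove (ii) for $d\ge3$, using a shock located at one point. In this step and the next, $D=V=2$ and $\varrho$ is uniform on $B_{12}$. Let $\mu=\nu$ be uniform on $B_1$, and let
\[
g(x)=-|x|^2\quad(|x|\le1),\qquad g(x)=1-2|x|\quad(|x|\ge1).
\]
Apply Lemma~\ref{lem:ll} with $N=2$ and $s=1/K$, where $K\ge4$. On $B_1$ we have $T=-\Id$ and $T^*=\Id$. So $\LMMD=0$ and the error is a positive constant.

Let $z\ne0$. By radial symmetry, a minimizer in $Q_{t+s}g(z)$ has the form $\xi z/|z|$ with $\xi\ge0$. The first-order condition reads
\[
\xi-2(t+s)\min\{\xi,1\}=|z| .
\]
The left side is convex in $\xi$ and vanishes at $0$, so it takes each positive value at most once. The minimizer is therefore unique. By Lemma~\ref{lem:ll}, $R(\cdot,t)$ is bounded and vanishes outside $B_{2s}$. Hence $\LHJ\le CK^{-d}$, and we let $K\to\infty$.

\medskip\noindent\textbf{Step 4.} We prove (ii) for $d\le3$, using many weak shocks. Let $\mu$ be uniform on $B_1$ and $g(x)=\delta\cos(x_1/\delta)$. Apply Lemma~\ref{lem:ll} with $N=1/\delta$ and $s=\delta/2$, so that $K=2/\delta$.

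Here $T(x)=x-\sin(x_1/\delta)\mathbf e_1$. As $\delta\to0$, the measure $T_\sharp\mu$ converges weakly to the law $\nu$ of $X-\sin(U)\mathbf e_1$, where $X\sim\mu$ and $U$ is an independent uniform angle. Thus $\LMMD\to0$ for this fixed target. Also $T-\Id\rightharpoonup0$ in $L^2(\mu)$ and $\|T-\Id\|^2_{L^2(\mu)}\to\frac12$. Hence $\liminf\|T-T^*\|_{L^2(\mu)}^2\ge\frac12$.

We check that the minimizer in $Q_{t+s}g(z)$ is unique when $z_1\notin2\pi\delta\mathbb Z$. Only the first coordinate matters, and by symmetry we may take $z_1\in(0,\pi\delta]$. If $z_1=\pi\delta$, the only minimizer is $z$. Otherwise a minimizer has $x_1\in[0,\pi\delta]$, because reflecting any other $x_1$ into this interval preserves $g$ and strictly reduces $|x_1-z_1|$. It solves
\[
x_1-(t+s)\sin(x_1/\delta)=z_1 .
\]
The left side is convex on $[0,\pi\delta]$ and vanishes at $0$, so the solution is unique.

By periodicity, every minimizer is within $\pi\delta$ of $z$. So $Q_{t+s}g$ is $\pi\delta/(t+s)$-Lipschitz, and $|\nabla u|\le\min\{1,\pi\delta/(t+s)\}$. Since $|u|,|g|\le\delta$, it follows that $|R|\le4\delta$. By Lemma~\ref{lem:ll}, $R(y,t)=0$ unless $y_1$ is within $\pi\delta s/(t+s)$ of $2\pi\delta\mathbb Z$. This set has $\varrho$-measure at most $Cs/(t+s)$. Therefore
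\[
\LHJ\le C\delta^2\int_0^1\frac s{t+s}\rd t\le CK^{-3}\log K .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
Put $\eps=\LHJ^{1/3}$ and $\eta=\LMMD^{1/2}$. The left side of \eqref{eq:gauss} is bounded by $C$, so we may assume that $\eps$ is small. Step 1 and the idea of using continuity in time in Step 2 follow \citet{ncf}. The gain comes from proving positivity of the learned map first, which allows a linear matrix estimate in Step 3.

\medskip\noindent\textbf{Step 1.} We bound the residual uniformly. It is a quadratic polynomial in $y$ whose coefficients are bounded and Lipschitz in $t$. By equivalence of norms on quadratic polynomials, each coefficient $f$ satisfies $\|f\|^2_{L^2(0,1)}\le C\LHJ$. Moreover $|f|\ge\frac12\|f\|_\infty$ on an interval of length $c\|f\|_\infty$. Hence $\|f\|_\infty\le C\eps$.

\medskip\noindent\textbf{Step 2.} We show that $T$ is uniformly monotone. Let $N_t=I-t\nabla^2u(\cdot,t)$ and $P_t=I+t\nabla^2g$. These symmetric matrices have norm at most $1+K$. Differentiating \eqref{eq:R} gives
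\begin{equation}\label{eq:dR}
\nabla R=N_t\big(\nabla u-\nabla g\circ S_t\big),\qquad t\,\nabla^2R=N_t-N_tP_tN_t .
\end{equation}
Testing the second identity on a unit eigenvector of $N_t$ with eigenvalue $\beta$ yields $\beta-(1+K)\beta^2\le C\eps$. For small $\eps$, this excludes the value $\beta_0=1/(2+2K)$. The least eigenvalue of $N_t$ is continuous and equals $1$ at $t=0$, so $N_t\succeq\beta_0I$ for all $t$. Then \eqref{eq:dR} gives $\|P_t-N_t^{-1}\|\le C\eps$. Since $N_t^{-1}\succeq2\beta_0I$, we conclude that $P:=P_1\succeq\beta_0I$.

\medskip\noindent\textbf{Step 3.} We estimate the forward map. The measure $T_\sharp\mu$ is Gaussian with mean $b'=T(b_\mu)$ and covariance $\Sigma'=P\Sigma_\mu P$. For $|\xi|\le c$, the characteristic functions of $T_\sharp\mu$ and $\nu$ lie in the disc $|z-1|\le\frac12$, where the logarithm is $2$-Lipschitz. By \eqref{eq:fourier},
\[
\eta^2\ge c\int_{|\xi|\le c}\frac{((b'-b_\nu)\cdot\xi)^2+\frac14(\xi^\top(\Sigma'-\Sigma_\nu)\xi)^2}{|\xi|^{d+1}}\rd\xi\ge c\big(|b'-b_\nu|^2+\|\Sigma'-\Sigma_\nu\|_F^2\big).
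\]
Let $\tilde P=\Sigma_\mu^{1/2}P\Sigma_\mu^{1/2}$, $\tilde A=\Sigma_\mu^{1/2}A\Sigma_\mu^{1/2}$ and $X=\tilde P-\tilde A$. Then
\[
\tilde PX+X\tilde A=\tilde P^2-\tilde A^2=\Sigma_\mu^{1/2}(\Sigma'-\Sigma_\nu)\Sigma_\mu^{1/2}.
\]
Take the Frobenius product with $X$, and use $\tilde P\succeq\beta_0\sigma^2I$ and $\tilde A\succeq0$. This gives $\beta_0\sigma^2\|X\|_F^2\le C\eta\|X\|_F$, so $\|P-A\|\le C\eta$. Since also $|T(b_\mu)-T^*(b_\mu)|\le C\eta$, we obtain $\|T-T^*\|_{L^\infty(\Omega)}\le C\eta$. With $g^*=u^*(\cdot,0)$, all coefficients of $g-g^*$ are therefore $O(\eta)$.

\medskip\noindent\textbf{Step 4.} We estimate $u$ and $S$. Fix $(y,t)\in\Omega\times[0,1]$, and let $p=\nabla u(y,t)$ and $p^*=\nabla u^*(y,t)$. By \eqref{eq:dR} and Steps 1--3,
\[
p=\nabla g^*(y-tp)+O(\eps+\eta),\qquad\text{while}\qquad p^*=\nabla g^*(y-tp^*).
\]
Subtracting gives $((1-t)I+tA)(p-p^*)=O(\eps+\eta)$, and hence $|p-p^*|\le C(\eps+\eta)$. At $t=1$ this is the estimate for $S$. Finally,
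\[
u-u^*=g(y-tp)-g^*(y-tp^*)+\tfrac t2\big(|p|^2-|p^*|^2\big)+R=O(\eps+\eta).
\]
This proves \eqref{eq:gauss}. Optimality of the exponents was shown in Section~\ref{sec:sharp}. \qed

\end{document}
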